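# Algorithms and Conditional Lower Bounds for Pruning Ridesharing and Set Packing Instances

Claude

*Autonomous unpublished manuscript*

**Abstract:** A common way to assign passengers to drivers is to list the feasible matches, discard most of them, and solve the remaining set packing problem exactly. We study how many matches must be kept. Suppose there are $k$ drivers of fixed capacity $\lambda$, and the profit of each match is part of the input. For profit maximization and every fixed $2<\alpha\le\lambda+1$, we give a deterministic polynomial-time rule that keeps $O(k^{\lambda+3-\lceil\alpha\rceil})$ matches and preserves a $1/\alpha$ fraction of the optimum. Conversely, there is a large absolute constant $C$ such that, for $1\le\alpha\le\lambda/C$, no such rule can keep only $O(k^{\lambda-C\alpha})$ matches unless $\mathrm{coNP}\subseteq\mathrm{NP/poly}$. The lower bound also holds for maximizing the number of passengers served under a profit constraint, and for interactive use of an all-powerful solver. Under the same assumption, the smallest $\alpha$-approximate kernel for $d$-Set Packing has $k^{d-\Theta(\alpha)}$ sets for $3\le\alpha\le(d-1)/C$.

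## 1 Introduction

Mobility-on-demand systems often process requests in batches. A *match* consists of a driver and at most $\lambda$ passengers whom that driver can deliver on time. The system computes the feasible matches and then selects pairwise disjoint ones [2]. Gu and Liang [14] study two objectives in this model. *Ridesharing with Profit* (**RP**) maximizes total profit. *Ridesharing with Profit Constraint* (**RPC**) maximizes the number of passengers served while meeting a profit target. For the variant **RPC+**, which forbids matches of negative profit, they give a $\frac{2}{3\lambda}$-approximation on a restricted range of targets.

RP is a weighted set packing problem with sets of size at most $d=\lambda+1$. The best polynomial-time guarantee for that problem is a $(4+o(1))/d$ fraction of the optimum, unless $\mathrm{NP}\subseteq\mathrm{BPP}$ [15, 18]. A platform that wants more can call an exact solver. However, the number of matches can grow like the $\lambda$-th power of the number of passengers, so the list is usually cut first. Gu and Liang suggest limiting the number of matches per participant when $\lambda$ is not small, and their experiments keep at most 500 per driver. This raises the following question.

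- A polynomial-time rule sees all matches and deletes some of them. A solver with unlimited time then optimizes over the rest. With $k$ drivers, how many matches must be kept so that a $1/\alpha$ fraction of the optimum survives?

Hardness of approximation does not answer this question, because the solver is unlimited. In parameterized complexity, such a rule is an $\alpha$-approximate (lossy) kernel [22]. The two extreme cases are known. For $\alpha=1$, the sunflower lemma leaves $O(k^d)$ sets, and Dell and Marx [6] proved that this exponent is optimal for $d\ge3$ unless $\mathrm{coNP}\subseteq\mathrm{NP/poly}$. For $\alpha\ge d$, it suffices to keep a greedy solution. Fomin et al. [11] gave lossy kernels and protocols for hitting set, and related the vertex cover case to Ruzsa–Szemerédi graphs. For set packing, we know of no earlier lower bound for a fixed $\alpha>1$ whose exponent grows with $d$.

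Our contributions are as follows.

1. For $2<\alpha\le\lambda+1$, we give a pruning rule for RP that preserves a $1/\alpha$ fraction of the optimum with $O(k^{\lambda+3-\lceil\alpha\rceil})$ matches, however many passengers there are (Theorem 3.1).
2. Unless $\mathrm{coNP}\subseteq\mathrm{NP/poly}$, no deterministic polynomial-time rule achieves this with $O(k^{\lambda-C\alpha})$ matches, where $C$ is an absolute constant and $1\le\alpha\le\lambda/C$ (Theorem 5.1). This holds for RP, RPC and RPC+. It holds even if the platform may re-encode the instance and consult the solver repeatedly. In particular, a constant cap on the matches per driver loses a factor $\Omega(\lambda)$ in the worst case, the same order as the greedy algorithm.
3. Under the same assumption, the optimal size of an $\alpha$-approximate kernel for $d$-Set Packing is $k^{d-\Theta(\alpha)}$ for $3\le\alpha\le(d-1)/C$ (Corollary 5.1). Thus a fixed loss lowers the exponent of [6] only by an additive constant.

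The constant $C$ is very large, so the lower bound says nothing about vehicles with a few seats. The bound also uses the freedom, present in the formulation of [14], to give every match its own profit.

The main tool for the lower bound is a *selector*: a union of many large matchings in which every matching lies mostly within a constant number of them. This is a list version of the gadget of Hazan, Safra and Schwartz [17]. In the gadgets of [17] and of Lee, Svensson and Thiery [21], the set size grows with the number of matchings. In that of Hajiaghayi and Mittal [15], it grows with the size of the matchings. Our selectors hold nearly $N^{s}$ matchings of size $N$, with sets of size $s+O(\alpha)$.

Section 2 gives definitions and the known results we use. Section 3 presents the pruning algorithm. Section 4 constructs selectors, and Section 5 proves the lower bound. Section 6 concludes.

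## 2 Preliminaries

An instance is a hypergraph $H$ whose vertices are $k$ drivers and any number of passengers. Each edge $e$ consists of one driver and a set $R(e)$ of between $1$ and $\lambda$ passengers. It has an integer profit $w(e)$. The input lists all edges and profits. We write $d=\lambda+1$ and $[n]=\{1,\dots,n\}$.

A *matching* is a set of pairwise disjoint edges. RP asks for a matching $M$ maximizing $w(M)$. RPC asks for a matching maximizing $\sum_{e\in M}|R(e)|$ subject to $w(M)\ge c$. RPC+ is RPC restricted to edges with $w(e)\ge0$. The parameters $\lambda$ and $\alpha$ are fixed. Constants may depend on them unless they are called absolute.

A *pruning rule with loss $\alpha$* is a deterministic polynomial-time algorithm that outputs a subhypergraph $H'$ with $\mathrm{OPT}(H')\ge\mathrm{OPT}(H)/\alpha$.

A *protocol* [7] has two cooperating parties. The *platform* holds the input and runs in deterministic polynomial time. The *solver* has unlimited power but does not see the input. The *cost* is the number of bits sent by the platform; replies are free. A protocol has *loss $\alpha$* if the platform ends with a feasible solution of value at least $\mathrm{OPT}/\alpha$. On instances with $O(\log k)$-bit numbers, a pruning rule that keeps $O(k^b)$ edges gives a protocol of cost $O(k^b\log k)$.

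For $x\in\mathbb R_{\ge0}^{E(H)}$ and a vertex set $T$, let $x(T)=\sum_{e\supseteq T}x_e$ and $w(x)=\sum_e w(e)x_e$. We call $x$ a *fractional matching* if $x(\{v\})\le1$ for every vertex $v$. We abbreviate $x(\{u,v\})$ to $x(uv)$.

We use four known results.

**Property 2.1** (sunflower lemma [8]; see also [6]). Any family of more than $j!(b-1)^j$ sets of size $j$ contains $b$ sets whose pairwise intersections all coincide. Such a *sunflower* can be found in polynomial time.

**Property 2.2** ([19, 23]). For all $d$ and $\varepsilon>0$ there is $\gamma>0$ with the following property. Let $x$ be a fractional matching on edges of size at most $d$, with $x(uv)\le\gamma$ for all $u\ne v$. Then for every $w\ge0$, the support of $x$ contains a matching of weight at least $(1-\varepsilon)w(x)$.

The cited theorem says that, for fixed uniformity, small $\gamma$ and large $\Delta$, a hypergraph with degrees at most $\Delta$ and pair degrees at most $\gamma\Delta$ has chromatic index at most $(1+\varepsilon)\Delta$. To obtain Property 2.2, take $\lfloor\Delta x_e\rfloor$ copies of each edge and pad each copy to size $d+1$ with new vertices. Then take the heaviest color class and let $\Delta\to\infty$.

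**Property 2.3** (Label Cover [3, 9, 24]). For every $\delta>0$ there are a finite alphabet $\Sigma$ and a polynomial-time map from 3-CNF formulas to systems of binary constraints over $\Sigma$ on biregular bipartite multigraphs. A satisfiable formula gives a satisfiable system. An unsatisfiable formula gives a system in which no assignment satisfies more than a $\delta$ fraction of the constraints.

**Property 2.4** (complementary witness lemma [7]). Let $t=t(\sigma)$ be polynomially bounded. Suppose a protocol of cost $O(t\log t)$ decides whether at least one of $t$ given 3-CNF formulas of length at most $\sigma$ is satisfiable. Then $\mathrm{coNP}\subseteq\mathrm{NP/poly}$.

## 3 Pruning for the RP problem

We may delete the edges of non-positive profit. This section uses only that edges have size at most $d$ and matchings have at most $k$ edges. It therefore applies to weighted $d$-Set Packing, and to RPC+ with $c=0$ by taking weights $|R(e)|$.

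### 3.1 Algorithm

Fix an integer $2\le r\le d$ and a small rational $\eta>0$. Algorithm **Prune** is as follows.

1. Compute an optimal basic solution $x$ of
$$\max\ w(x)\quad\text{subject to}\quad x(\{v\})\le1\ \ \forall v,\qquad x(T)\le\eta\ \ \forall T,\qquad x\ge0,\tag{3.1}$$
where $T$ ranges over the $r$-element subsets of edges. Call $T$ *tight* if $x(T)=\eta$.
2. Let $F$ be the set of edges that contain a tight set.
3. While some tight set lies in more than $j!(dk+1)^j$ edges of $F$ of size $r+j$, for some $j\ge0$, find a sunflower of $dk+2$ of these edges and delete a lightest one from $F$.
4. Output $H'=F\cup\operatorname{supp}(x)$.

### 3.2 Analysis of Prune

**Property 3.1.** Step 3 does not change the maximum weight of a matching in $F$. The output has $O(k^{d-r+1})$ edges.

*Proof.* Suppose a matching in $F$ uses the deleted edge. Its other edges cover fewer than $dk$ vertices, none of them in the common intersection of the sunflower. So they avoid one of the other $dk+1$ sunflower edges, which can replace the deleted edge.

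The vertices of a maximal matching meet every edge, so $\sum_ex_e\le dk$. Hence only $O(k)$ vertex constraints and $r$-set constraints of (3.1) hold with equality. Since $x$ is basic, its support has size $O(k)$. After Step 3, each tight set lies in $O(k^{d-r})$ edges of $F$. ∎

We next show that the cap on $r$-sets lets us round $x$ with a loss of about $r-1$, whatever the value of $d$.

**Lemma 3.1.** For all $K\ge1$ and $\varepsilon\in(0,1/8)$ there is $\eta>0$ with the following property. Let $x$ be feasible for (3.1), and let all weights lie in $[1,K]$. Then $\operatorname{supp}(x)$ contains a matching of weight at least $(1-6\varepsilon)w(x)/(r-1)$.

*Proof.* Let $\kappa=(r-1)(1+\varepsilon)$, and take $\gamma$ from Property 2.2. For $\theta\in(0,1]$, choose $B=B(\theta)\ge1$ such that, in any graph of maximum degree at most $d/\theta$, each vertex has at most $B$ vertices within distance $r$ and lies in at most $B$ connected sets of size at most $r$. Let $A=(\kappa B/\varepsilon)^d$ and $n=\lceil d^2K/\varepsilon\rceil$. Choose $1=\theta_0>\dots>\theta_n>0$ so that every two consecutive values $\theta>\theta'$ satisfy
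$$dB\theta'/\theta\le\varepsilon/K,\qquad d^2A^3B^3\theta'\le\varepsilon^3,\qquad A\theta'\le\gamma.\tag{3.2}$$
Set $\eta=\theta_n$.

*Splitting edges into clusters.* Let $X=\sum_ex_e$. The sum of $x(uv)$ over all pairs is at most $d^2X$. So for some consecutive $\theta>\theta'$, the pairs with $\theta'<x(uv)\le\theta$ contribute at most $\varepsilon X/K$.

Let $G$ be the graph of pairs with $x(uv)>\theta$. It has maximum degree at most $d/\theta$ and at most $dX/\theta$ non-isolated vertices. Call a pair *light* if $x(uv)\le\theta'$. Delete every edge of $H$ that contains

- a pair that is neither light nor in $G$,
- an $r$-set that is connected in $G$, or
- a light pair at distance at most $r$ in $G$.

There are at most $BdX/\theta$ sets of each of the last two kinds, and each has $x(T)\le\theta'$. By (3.2), the deletions reduce $w(x)$ by at most $3\varepsilon X\le3\varepsilon w(x)$. From now on we consider only the remaining edges.

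The *clusters* of an edge $e$ are the components of $G[e]$. Write $c\prec e$ if $c$ is a cluster of $e$. Each cluster has at most $r-1$ vertices. Two vertices in different clusters of $e$ form a light pair at distance greater than $r$.

*Selecting disjoint clusters.* For every cluster $c$ let $p_c=\varepsilon/B+\sum_{e\succ c}x_e$. Then $\sum_{c\ni v}p_c\le1+\varepsilon$ for each vertex $v$. Give the clusters independent exponential clocks with rates $p_c$. *Select* $c$ if its clock rings first among the clusters that meet $c$. The selected clusters are disjoint, and $c$ is selected with probability $\pi_c\ge p_c/\kappa$. Define
$$Z_c=\frac{\mathbf 1[c\text{ is selected}]}{\pi_c},\qquad x'_e=\frac{x_e}{\kappa}\prod_{c\prec e}Z_c .$$
No cluster meets two sets at distance greater than $r$. Families of clusters at such distances therefore depend on disjoint sets of clocks. Hence $\mathbb E x'_e=x_e/\kappa$. Also $x'_e\le Ax_e/\kappa$ always.

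*Controlling the loads.* The load of $c$ is $\sum_{e\succ c}x'_e\le Y_c/p_c$, where
$$Y_c=\sum_{e\succ c}x_e\prod_{c'\prec e,\ c'\ne c}Z_{c'},\qquad \mathbb EY_c=p_c-\varepsilon/B .$$
The terms of $e$ and $e'$ are independent unless $e'\setminus c$ has a vertex within distance $r$ of $e\setminus c$. For fixed $e$ there are at most $dB$ such vertices. Each forms a light pair with a vertex of $c$, so these edges $e'$ have total $x$-value at most $dB\theta'$. Thus $\operatorname{Var}Y_c\le A^2dB\theta'$. By Chebyshev's inequality, the load of $c$ exceeds $1$ with probability at most $A^2dB^3\theta'/\varepsilon^2$.

Reset $x'_e$ to zero whenever a cluster of $e$ has load above $1$. By (3.2), this lowers $\mathbb Ex'_e$ by at most $\varepsilon x_e/\kappa$. Fix an outcome in which $w(x')$ is at least its expectation.

Contract each selected cluster to a vertex. Then $x'$ is a fractional matching, and its pair values are at most $A\theta'\le\gamma$. Property 2.2 gives a matching, which is also a matching of $H$. In terms of the original $x$, its weight is at least $(1-3\varepsilon)(1-\varepsilon)^2w(x)/\kappa$. ∎

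The bound on the weights is removed by a standard shifting argument, also used in [15, 18].

**Lemma 3.2.** For every $\varepsilon\in(0,1/8)$ there is $\eta>0$ such that the following holds for all positive weights. The support of any $x$ feasible for (3.1) contains a matching of weight at least $(1-8\varepsilon)w(x)/(r-1)$.

*Proof.* Let $Q=1+d/\varepsilon$ and $b=\lceil1/\varepsilon\rceil$. Class $j$ consists of the edges with $Q^j\le w(e)<Q^{j+1}$. Delete all classes in one residue modulo $b$, chosen to lose at most $\varepsilon w(x)$. The remaining classes form runs of $b-1$ consecutive classes. Apply Lemma 3.1 with $K=Q^b$ to each run after rescaling.

From the union of the resulting matchings, delete every edge that meets an edge of a heavier run. An edge $e$ meets at most $d$ edges in the matching of the $i$-th run below its own. Each of them has weight at most $Q^{-i}w(e)$. So at most a $d/(Q-1)=\varepsilon$ fraction of the weight is deleted. ∎

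**Theorem 3.1.** Let $2\le r\le\lambda+1$ be an integer and let $\alpha>r$. For a suitable constant $\eta$, Prune is a pruning rule for RP with loss $\alpha$ that keeps $O(k^{\lambda+2-r})$ edges. In particular, $O(k^{\lambda+3-\lceil\alpha\rceil})$ edges suffice for $2<\alpha\le\lambda+1$.

*Proof.* Let $(y_v,z_T)$ be an optimal dual solution of (3.1). By complementary slackness, $z_T=0$ unless $T$ is tight. So an edge with no tight subset satisfies $w(e)\le\sum_{v\in e}y_v$. The edges of this kind in an optimal matching have total weight at most $\sum_vy_v\le w(x)$.

The other edges of that matching lie in $F$ after Step 2. By Property 3.1, their weight is at most $\mathrm{OPT}(H')$. Lemma 3.2 now gives
$$\mathrm{OPT}(H)\le\Big(1+\frac{r-1}{1-8\varepsilon}\Big)\mathrm{OPT}(H'),$$
and the factor is at most $\alpha$ for small $\varepsilon$. For the last claim take $r=\lceil\alpha\rceil-1$. ∎

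## 4 Selectors

A *packing* in an indexed family of sets is a collection of indices whose sets are pairwise disjoint. A *selector* with label set $\Sigma$, $N$ *slots*, *list size* $L$ and *error* $\varepsilon$ is a family of nonempty sets $S(a,j)$, for $a\in\Sigma$ and $j\in[N]$, with two properties.

- **(S1)** For each label $a$, the sets $S(a,1),\dots,S(a,N)$ are pairwise disjoint.
- **(S2)** For every packing there is a list $J\subseteq\Sigma$ with $|J|\le L$ such that at most $\varepsilon N$ members have labels outside $J$.

The *rank* is the largest size of a set. We say that selectors exist *with base $N_0$* if one exists for every positive multiple $N$ of $N_0$. Deleting labels preserves both properties.

We give three constructions, each using the previous one. For $t$ labels, their bases are exponential in $t$, polynomial in $t$, and about $t^{1/s}$. Notation introduced inside a proof is local to that proof. The following observation links the constructions.

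**Lemma 4.1.** Let $\Theta$ be a finite set of *tests*, each reading at most $\kappa$ variables over $\Sigma$. Suppose selectors for $\Sigma$ exist with rank $r$, list size $L$, error $\varepsilon$ and base $N_0$. Let $N'$ be a multiple of $N_0$. Then there are sets $X(\theta,j,\sigma)$ of size at most $\kappa r+1$, indexed by $\theta\in\Theta$, $j\in[N']$ and assignments $\sigma$ to the variables of $\theta$, such that:

(a) For any assignment $\sigma$ to all variables, the sets $X(\theta,j,\sigma|_\theta)$ are pairwise disjoint.

(b) In any packing, each pair $(\theta,j)$ occurs at most once. Moreover, each variable has a list of at most $L$ labels such that at most $\varepsilon\kappa|\Theta|N'$ members use an unlisted label.

*Proof.* Give each variable $v$ a selector $S_v$ on its own ground set. Its slots are the pairs $(\theta,j)$ such that $\theta$ reads $v$. Let $X(\theta,j,\sigma)$ be the union of the sets $S_v(\sigma(v),(\theta,j))$, together with one new element for $(\theta,j)$. Apply (S1) and (S2) to each $S_v$. ∎

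### 4.1 Selectors of exponential size

This construction combines the affine planes of [21], Håstad's noisy long code [16], and random degree reduction in the spirit of [20, 21].

**Lemma 4.2.** There is an absolute constant $C_1$ such that for each $\varepsilon\in(0,1)$ there are $L_1$ and $c_1$ with the following property. Every finite label set $\Sigma$ has selectors of rank at most $C_1/\varepsilon$, list size $L_1$, error $\varepsilon$ and base at most $c_1^{|\Sigma|}$.

*Proof.* Let $K=\lceil68\mathrm e^{15}\rceil$. Let $q$ be the least prime with $q\ge(384K+128)/\varepsilon$, and let $\mathbb F=\mathbb F_q$.

*Construction.* A *seed* $\rho$ consists of

- elements $\beta_1,\beta_2\in\mathbb F$;
- vectors $g_i,g'_i\in\mathbb F^\Sigma$ and masks $m_i\in\{0,1\}^\Sigma$, for $i\in[7]$;
- a dummy index from a set of arbitrary size.

Put $\beta_0=0$, and let $\nu_i$ be the coordinatewise product of $m_i$ and $g_i'$.

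Let $T$ be the set of triples $\tau=(h,f,\rho)$ with $h\in\{0,1,2\}$ and $f\in\mathbb F^\Sigma$. Each $\tau$ has 14 *ports* of its own, whose *types* are the vectors $g_i$ and $f+g_i+\nu_i$. For each port, create a *plane* of the same type, that is, a new copy of $\mathbb F^2$. For each $z\in\mathbb F$, fix a type-preserving bijection $\phi_z$ from ports to planes, to be chosen below.

Define $Y(a,\tau,z)$ as a union of 14 lines. For each port $o$ of $\tau$, of type $v$, take the line with slope $v(a)$ and intercept $z$ in the plane $\phi_z(o)$.

A *position* is a triple $(f,\rho,z)$. It is *good for $a$* if all seven masks vanish at $a$. Exactly $1/128$ of the positions are good for $a$. These are its $N$ slots, in any order. With $\mathbf 1_a$ the unit vector at $a$, put
$$S(a,(f,\rho,z))=\bigcup_{h=0}^2Y\big(a,(h,f+\beta_h\mathbf 1_a,\rho),z\big).$$
The rank is $42q$, and $|T|=384N/q$. The dummy index makes $N$ any multiple of $2^{-7}q^{|\Sigma|+3}(2q^2)^{7|\Sigma|}$.

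For a fixed label, distinct slots use distinct pairs $(\tau,z)$. The lines they place in any one plane have equal slopes and different intercepts. This proves (S1).

*Decoding slopes.* Fix an assignment $A$ of a slope to every plane. Write $A(v)$ for the slope of a uniformly random plane of type $v$, with different draws independent. Let $(g,\nu)$ be distributed as $(g_1,\nu_1)$ in a uniform seed, and put
$$p(f,b)=\Pr[A(f+g+\nu)-A(g)=b].$$
Let $\chi(b)=\mathrm e^{2\pi ib/q}$ and $\psi_\gamma(v)=\mathbb E\chi(\gamma A(v))$ for $\gamma\in\mathbb F$. Write $|\mu|$ for the size of the support of $\mu\in\mathbb F^\Sigma$. Fourier expansion gives
$$\sum_bp(f,b)\chi(\gamma b)=\sum_\mu c_{\gamma,\mu}\,\chi(\langle\mu,f\rangle),\qquad c_{\gamma,\mu}=2^{-|\mu|}|\widehat\psi_\gamma(\mu)|^2 .$$
By Parseval's identity, $\sum_\mu c_{\gamma,\mu}\le1$ and $\sum_\mu|\mu|c_{\gamma,\mu}\le1$.

Let $J$ be the union of the supports of all $\mu$ with $c_{\gamma,\mu}\ge q^{-2}$ for some $\gamma$. Then $|J|\le q^3=:L_1$. Let $p_J$ be the average of $p$ over the coordinates of $f$ outside $J$. Then
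$$\mathbb E_f\sum_b(p-p_J)^2=\frac1q\sum_\gamma\ \sum_{\operatorname{supp}\mu\not\subseteq J}c_{\gamma,\mu}^2\le q^{-2}.$$
The set $\Lambda(f)=\{b:p_J(f,b)\ge q^{-1/3}\}$ depends only on $f|_J$ and has at most $q^{1/3}$ elements. For $b\notin\Lambda(f)$, either $p\le2q^{-1/3}$ or $p\le2(p-p_J)$. Hence
$$\mathbb E_f\sum_{b\notin\Lambda(f)}p(f,b)^7\le64q^{-2}+4q^{-2}=68q^{-2}.\tag{4.1}$$

*Choosing the bijections.* For $\tau=(h,f,\rho)$ and $z\in\mathbb F$, read the slopes of the 14 planes through $\phi_z$. For each $i$, subtract the slope at port $g_i$ from the slope at port $f+g_i+\nu_i$. Call $(\tau,z)$ *bad for $A$* if the seven differences all equal one value outside $\Lambda(f)$.

Let $\pi_\tau$ be the probability of this event when each port receives an independent random plane of its type. By (4.1), $\sum_{\tau,z}\pi_\tau\le68|T|/q$.

Now choose the $\phi_z$ independently and uniformly. We have $u(u-1)\cdots(u-j+1)\ge(u/\mathrm e)^j$ for $j\le u$. So an outcome of $j$ draws without replacement is at most $\mathrm e^j$ times as likely as with replacement. For $n=K|T|$, the probability of at least $n$ bad pairs is therefore at most
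$$\frac{\mathrm e^{14n}(68|T|/q)^n}{n!}\le\Big(\frac{68\mathrm e^{15}}{Kq}\Big)^n\le q^{-K|T|}.$$
There are only $q^{14|T|}$ assignments $A$. So we can fix bijections for which every $A$ has fewer than $K|T|$ bad pairs.

*Proof of (S2).* Take a packing. Lines of different slopes in a plane meet, so the packing determines a slope in each plane it uses. Extend this to an assignment $A$, and take $J$ and $\Lambda$ as above. Lines with equal intercepts also meet. So each pair $(\tau,z)$, and hence each position, is used at most once.

Fewer than $K|T|$ members use a bad pair. Consider any other member, with label $a\notin J$ and position $(f,\rho,z)$. In its $h$-th triple, all seven differences equal $f(a)+\beta_h$. Hence
$$f(a)+\beta_h\in\Lambda(f+\beta_h\mathbf 1_a)=\Lambda(f)\qquad(h=0,1,2).$$
For a given $f$, this leaves at most $|\Lambda(f)|^3\le q$ of the $q^2$ pairs $(\beta_1,\beta_2)$, over all choices of $a$. So there are at most $128N/q$ such members. In total, at most $(384K+128)N/q\le\varepsilon N$ members have labels outside $J$. ∎

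### 4.2 Selectors of polynomial size

We now take permutations as labels and store them in tables of linear functions, as in [3]. We first prove a list version of linearity testing and self-correction [5].

Let $\mathbb F=\mathbb F_p$ for a prime $p$. An *$L$-table* is a set $B\subseteq(\mathbb F^n\setminus\{0\})\times\mathbb F$ that is closed under multiplication by nonzero scalars and has at most $L$ points $(v,b)$ for each $v$. A vector $w\in\mathbb F^n$ *fits at $v$* if $v=0$ or $(v,\langle v,w\rangle)\in B$. The *probe* of $x\in\mathbb F^n$ with seed $\rho=(g,h,\beta)\in\mathbb F^n\times\mathbb F^n\times\mathbb F$ consists of the seven points
$$h,\qquad g+\gamma x,\qquad g+\gamma x+h\qquad(\gamma=0,1,\beta).$$

**Lemma 4.3.** For all $L$ and $\delta>0$ there are $L'$ and $p_0$ such that, for $p\ge p_0$ and all $n\ge1$, every $L$-table has a set $\mathcal U\subseteq\mathbb F^n$ of size at most $L'$ with the following property. For each $x$, all but a $\delta$ fraction of the seeds satisfy:

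(a) The map $\langle g,\cdot\rangle$ is injective on $\mathcal U$.

(b) For every $w$ that fits at all points of the probe, some $w'\in\mathcal U$ has $\langle g,w'\rangle=\langle g,w\rangle$ and $\langle x,w'\rangle=\langle x,w\rangle$.

*Proof.* Let $\tau=\delta/(6L)$ and $L'=L/\tau$. Start with $B'=B$. While the graph of some function $\langle\cdot,w'\rangle$ contains at least $\tau p^n$ points of $B'$, remove these points and add $w'$ to $\mathcal U$. Then $|\mathcal U|\le L'$, and $B'$ is closed under nonzero scalars.

A linear hyperplane of $\mathbb F^{n+1}$ that is not such a graph contains at most $Lp^{n-1}$ points of $B$. So for large $p$, every linear hyperplane contains at most $\tau p^n$ points of $B'$. For $\mu\ne0$ we get
$$\widehat{B'}(\mu):=\sum_{z\in B'}\mathrm e^{2\pi i\langle\mu,z\rangle/p}=|B'\cap\mu^\perp|-\frac{|B'\setminus\mu^\perp|}{p-1}\le\tau p^n .$$
By Parseval's identity, the number of solutions of $z_1+z_2=z_3$ with $z_1\in B'$ and $z_2,z_3\in B$ is
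$$p^{-n-1}\sum_\mu\widehat{B'}(\mu)|\widehat B(\mu)|^2\le(L^3/p+\tau L)\,p^{2n}.$$

Each pair $(g+\gamma x,h)$ is uniform. So, except with probability $3(L^3/p+\tau L)+7/p$, no probe point is zero and none of these three pairs gives the first components of $z_1,z_2$ in such a solution. In that case, every $w$ that fits at all seven points agrees at $g+\gamma x$ with some $w_\gamma\in\mathcal U$. By linearity,
$$\langle g+\beta x,w_\beta\rangle=(1-\beta)\langle g,w_0\rangle+\beta\langle g+x,w_1\rangle .$$

Fix three members of $\mathcal U$ in these roles, with $w_0\ne w_1$. The coefficient of $g$ in this equation vanishes for at most one $\beta$, so the equation holds with probability at most $2/p$. Excluding a further $2L'^3/p$ fraction of the seeds forces $w_0=w_1$, which gives (b). Finally, (a) fails with probability at most $L'^2/p$. The total is at most $\delta$ for large $p$. ∎

The next proof certifies a permutation by a running product, as in [13]. It identifies a label by one inner product, using that all labels lie on a sphere. This use of spheres goes back to Behrend [4].

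**Lemma 4.4.** There is an absolute constant $C_2$ such that for each $\varepsilon\in(0,1)$ there is $L_2$ with the following property. For all large $t$, there are selectors with $t$ labels, rank at most $C_2/\varepsilon$, list size $L_2$, error $\varepsilon$ and base at most $t^{16}$.

*Proof.* Let $D$ be least with $D!\ge t$. Choose a prime $D^3<p\le2D^3$, and let $n=2D+1$. The labels are the vectors $u\in\mathbb F^D$ that are permutations of $(1,\dots,D)$.

*Certificates.* Let $Z(X)=\prod_{c=1}^D(X-c)$. For any $u\in\mathbb F^D$, let $U_u$ be the polynomial of degree less than $D$ with $U_u(c)=u_c$ for $c\in[D]$.

For a label $u$ and $\xi\in\mathbb F$, let $W$ be the polynomial of degree at most $D$ with $W(c)=\prod_{i=1}^c(\xi-u_i)$ for $0\le c\le D$. Then $W(X)-W(X-1)(\xi-U_u(X))$ vanishes on $[D]$. So there is a polynomial $Q$ of degree less than $D$ such that, for all $\zeta\in\mathbb F$,
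$$W(0)=1,\qquad W(D)=Z(\xi),\qquad W(\zeta)-W(\zeta-1)(\xi-U_u(\zeta))=Z(\zeta)Q(\zeta).\tag{4.2}$$
Let $w^\xi(u)\in\mathbb F^n$ list the coefficients of $W$ and $Q$. Let $w^*(u)\in\mathbb F^n$ be $u$ padded with zeros.

*Construction.* There is a table for each index $\iota\in\mathbb F\cup\{*\}$. Fix a generator $v$ of each one-dimensional subspace of $\mathbb F^n$. Each table has three variables per generator, over an alphabet of size $2D$. The label $u$ assigns them the three base-$2D$ digits of $\langle v,w^\iota(u)\rangle$. Call this assignment $\sigma_u$.

Let $\Omega$ be the set of tuples $\omega=(x,\xi,\zeta,\rho)$, where $x\in\mathbb F^D$ is padded with zeros, $\xi,\zeta\in\mathbb F$, and $\rho$ is a probe seed. The tests are the pairs $(i,\omega)$ with $i\in[8]$. Each test reads the at most 21 variables of one probe with seed $\rho$.

- Tests 1 and 2 probe table $*$ at $x$.
- Test 3 probes table $*$ at the linear form that gives $U_u(\zeta)$ from the first $D$ coordinates.
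- Tests 4 to 8 probe table $\xi$ at the forms that give $W(0)$, $W(D)$, $W(\zeta)$, $W(\zeta-1)$ and $Q(\zeta)$.

Apply Lemma 4.1 with the selectors of Lemma 4.2 for error $\varepsilon/504$. Our slots are the pairs $(\omega,j)$, so $N=|\Omega|N'$. Write $\omega+u$ for $(x+u,\xi,\zeta,\rho)$, and define
$$S(u,(\omega,j))=X((2,\omega+u),j,\sigma_u)\ \cup\ \bigcup_{i\ne2}X((i,\omega),j,\sigma_u).$$
For fixed $u$, each pair consisting of a test and an index $j$ is used exactly once. This gives (S1). The rank is at most $8(21\cdot504C_1/\varepsilon+1)$. The base is at most $p^{5D+5}c_1^{2D}=t^{15+o(1)}$.

*Proof of (S2).* Take a packing. Its constituent sets $X$ form a packing too, so Lemma 4.1 gives lists. For each table, the listed digits define an $L_1^3$-table after closing under scalars. Lemma 4.3 with $\delta=\varepsilon/24$ gives sets $\mathcal U_\iota$ of size at most $L'$.

Discard the members that use an unlisted digit; there are at most $168(\varepsilon/504)N=\varepsilon N/3$. Discard those with a test whose seed violates (a) or (b) of Lemma 4.3; there are at most $8\delta N=\varepsilon N/3$.

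Call $(\xi,\zeta)$ *misleading* if (4.2) holds for some $(W,Q)\in\mathcal U_\xi$ and some non-permutation $u'$ that forms the first $D$ coordinates of a member of $\mathcal U_*$. Fix such a $u'$. For all but $D$ values of $\xi$ we have $\prod_i(\xi-u'_i)\ne Z(\xi)$. For these $\xi$, if the first two equations of (4.2) hold, then the third is not a polynomial identity. It therefore holds for fewer than $2D$ values of $\zeta$. So at most an $L'(D+2DL')/p$ fraction of the pairs are misleading. For large $D$, discarding the members with misleading pairs removes at most $\varepsilon N/3$ more.

Consider a remaining member with label $u$. Its probes share the vector $g$. By (a) and (b), a single element of $\mathcal U_*$ agrees with $w^*(u)$ on all three probed forms. Likewise, a single element of $\mathcal U_\xi$ agrees with $w^\xi(u)$ on all five. These two elements satisfy (4.2). Since $(\xi,\zeta)$ is not misleading, the first $D$ coordinates $u'$ of the former are a permutation.

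Agreement at $x$ and $x+u$ gives $\langle u,u'\rangle\equiv\langle u,u\rangle\pmod p$. As integers, both sides lie in $[1,D^3]$, so they are equal. Since $u$ and $u'$ have the same Euclidean norm, $u=u'$. Hence at most $L_2:=L'$ labels remain. ∎

### 4.3 Selectors with many labels

In the last construction, each extra element of a set multiplies the number of labels by nearly the number of slots. It is inspired by the geometric Ruzsa–Szemerédi graphs of [1, 10]. The analysis uses a low-rank approximation in the spirit of [12].

The idea is to mask a label $u$ as $x=u+y$ with noise $y$. The earlier selectors restrict $x$ and a sample of $u$ to short lists. The extra elements record $y$, so a packing cannot use atypical noise often.

**Lemma 4.5.** There is an absolute constant $C_3$ such that for all $\varepsilon\in(0,1)$, integers $s\ge1$ and reals $0<s'<s$, there is $L_3$ with the following property. For all large $t$, there are selectors with $t$ labels, rank at most $s+C_3/\varepsilon$, list size $L_3$, error $\varepsilon$ and base at most $t^{1/s'}$.

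*Proof.* Choose an even $m\ge10$ with $(2^{17s}m)^{s'}<(m/9)^s$. Put $\eta=1/(160m)$ and $\delta=\varepsilon/10$. Let $L$ be an integer list size from Lemma 4.4 for error $\delta$. Below we choose a small constant $\tau$ and then a large constant $K$. Let $D$ be least with $(m/9)^{sD}\ge t$, and let $n=sD$.

On $\mathbb R^n$ we use the normalized inner product $\langle a,b\rangle=\frac1n\sum_ca_cb_c$ and its norm. For a sample $I=(c_1,\dots,c_K)\in[n]^K$, write $\langle a,b\rangle_I=\frac1K\sum_ia_{c_i}b_{c_i}$. This depends on $b$ only through the string $b_I=(b_{c_1},\dots,b_{c_K})$.

*Labels.* The vectors in $\{0,\dots,m-1\}^n$ have at most $nm^2$ distinct norms. An integer vector of norm at most $1$ has $\sum_c|v_c|\le n$, so there are at most $2^n\binom{2n}n\le8^n$ of them. For large $D$, a greedy choice therefore gives at least $(m/9)^n$ vectors with a common norm $\varrho$ and pairwise distances greater than $1$. These are the labels, and $1/2<\varrho\le m$. Split each label into $s$ blocks of length $D$, as $u=(u^1,\dots,u^s)$.

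*Construction.* For $z\in\mathbb Z_m^D$, obtain $\bar z\in\mathbb R^D$ by taking representatives in $\{0,\dots,m-1\}$ and subtracting $(m-1)/2$. Define
$$y(u,z)=\big(\overline{z-u^1},\dots,\overline{z-u^s}\big),\qquad x(u,z)=u+y(u,z).$$
In every block, coordinate $c$ of $x(u,z)$ equals $\bar z_c$ or $\bar z_c+m$. So for each $z$ there are at most $2^n$ possible vectors $x$, and their entries have absolute value at most $2m$.

Introduce a variable for each $z$ and a variable for each $I$. The label $u$ assigns $x(u,z)$ to $z$ and $u_I$ to $I$. Call this assignment $\sigma_u$. For large $D$, an alphabet of size $2^n$ suffices for both kinds of variable.

Let $\Theta$ be the set of pairs $(z,I)$, each reading its two variables. Apply Lemma 4.1 with the selectors of Lemma 4.4 for error $\delta$. Using new elements $(l,z',I,j)$, define
$$S(u,(z,I,j))=X((z,I),j,\sigma_u)\cup\{(l,\,z-u^l,\,I,\,j):l\in[s]\}.$$
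For fixed $u$ these sets are pairwise disjoint.

Call $(z,I)$ *good for $u$* if
$$\langle x(u,z),u\rangle_I\ge\varrho^2-\eta\qquad\text{and}\qquad\langle u,u\rangle_I\le\varrho^2+\eta.\tag{4.3}$$
For uniform $z$, the quantity $\langle y(u,z),u\rangle$ is an average of $D$ independent bounded terms of mean zero. Given $z$, each sampled inner product is an average of $K$ independent bounded terms. By Chebyshev's inequality, at least half of the pairs are good when $K$ and $D$ are large.

For each $u$, keep exactly $|\Theta|/2$ good pairs, with all indices $j$, as its $N=|\Theta|N'/2$ slots. Then (S1) holds, and the rank is at most $s+2C_2/\delta+1$. For large $D$, the base is at most
$$m^Dn^K2^{16n}\le(2^{17s}m)^D\le t^{1/s'}.$$

*Proof of (S2).* Take a packing and the lists given by Lemma 4.1. Discard the at most $2\delta|\Theta|N'$ members that use an unlisted value. Pad each list to exactly $L$ valid entries, allowing repetitions.

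Let $\mathbf x$ be a uniform entry of the list of a uniform $z$. The operator $v\mapsto\mathbb E[\langle\mathbf x,v\rangle\mathbf x]$ is positive semidefinite and has trace at most $4m^2$. Let $V$ be the span of its eigenvectors with eigenvalue at least $\tau$, and let $P$ be the orthogonal projection onto $V$. Then $\dim V\le\ell:=4m^2/\tau$. We make three claims.

(i) *For all but a $\delta$ fraction of the pairs $(z,I)$, every listed $x$ and every listed string $b_I$ satisfy $|\langle x-Px,b\rangle_I|\le\eta$.*

Let $\Gamma=\mathbb E[(\mathbf x-P\mathbf x)(\mathbf x-P\mathbf x)^{\mathsf T}]$. The eigenvalues of $\Gamma/n$ lie in $[0,\tau]$ and sum to at most $4m^2$. So the diagonal entries of $\Gamma$ have mean at most $4m^2$, and all its entries have mean square at most $4m^2\tau$. For fixed $I$ and $b_I$,
$$\mathbb E\,\langle\mathbf x-P\mathbf x,b\rangle_I^2\le\frac{m^2}{K^2}\sum_{i,i'}|\Gamma_{c_ic_{i'}}|.$$
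The average of the right side over $I$ is at most $m^2(4m^2/K+2m\sqrt\tau)$. By Markov's inequality, the exceptional fraction is at most $L^2/\eta^2$ times this quantity. This is at most $\delta$ for small $\tau$ and large $K$.

(ii) *For all but a $\delta$ fraction of the pairs $(z,I)$, every listed $x$ satisfies $\langle Px,Px\rangle_I\le\|Px\|^2+\eta$.*

By the eigenvalue equation, a unit eigenvector in $V$ has entries of absolute value at most $4m^2/\tau$. So the entries of $Px$ are bounded independently of $K$ and $D$. For large $K$, the claim follows from Chebyshev's inequality and a union bound over the list.

(iii) *All but $\delta|\Theta|N'$ members satisfy $\|Py(u,z)\|\le\eta$.*

Place $\bar z'$ in block $l$ and zeros elsewhere. For uniform $z'$ the entries are independent and have mean zero. So the projection of this vector onto $V$ has expected squared norm at most $\ell m^2/n$. For large $D$, its norm exceeds $\eta/s$ for at most a $\delta/s$ fraction of the $z'$. Over all $l$, this concerns at most $\delta|\Theta|N'$ elements $(l,z',I,j)$. Each lies in at most one member of the packing. All other members satisfy the claim by the triangle inequality.

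Each triple $(z,I,j)$ occurs at most once in the packing. Discarding the exceptions to (i)–(iii) therefore brings the number of discarded members to at most $5\delta|\Theta|N'=\varepsilon N$.

Consider a remaining member with label $u$, and write $x=x(u,z)$ and $y=y(u,z)$. By (4.3), (i), (ii) and the Cauchy–Schwarz inequality,
$$(\varrho^2-2\eta)^2\le\langle Px,u\rangle_I^2\le(\|Px\|^2+\eta)(\varrho^2+\eta).$$
Thus $\|Px\|^2\ge\varrho^2-6\eta$. By (iii) and $\|Px\|\le2m$,
$$\|Pu\|^2=\|Px-Py\|^2\ge\varrho^2-6\eta-4m\eta\ge\varrho^2-\tfrac1{16}.$$
So $u$ is within distance $1/4$ of $V$. The projections of distinct remaining labels are then more than $1/2$ apart, and they lie in a ball of radius $m$ in $V$. Comparing volumes, there are at most $L_3:=(4m+1)^\ell$ of them. ∎

## 5 Lower bound for RP, RPC and RPC+

Let $C=1+5(C_3+2C_1)$. Fix $\alpha\ge1$ and an integer $\lambda\ge C\alpha$, and put
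$$b=\lambda-C\alpha,\qquad\varepsilon=\frac1{5\alpha},\qquad s=\lfloor b\rfloor+1 .$$
Choose $s'$ with $b<s'<s$. Let $L_1$ and $L_3$ be the list sizes in Lemmas 4.2 and 4.5 for these parameters. Apply Property 2.3 with $\delta=\varepsilon/(L_3L_1^2)$ to obtain an alphabet $\Sigma$. This is not circular, because $L_1$ does not depend on $\Sigma$.

The *shape* of a Label Cover system consists of its numbers of left variables, right variables and constraints. By biregularity, systems of one shape can be placed on the same variables, with the same degrees.

**Lemma 5.1.** Let $t$ be large. Suppose we are given at most $t$ systems $\Pi_i$ of one shape, with $m$ constraints each, that come from formulas by Property 2.3. Given also suitable selectors that depend only on $t$ and the shape, we can construct in polynomial time a hypergraph $H_0$ with $k=O(mt^{1/s'})$ drivers such that:

(a) Every edge has one driver and exactly $\lambda$ passengers.

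(b) If some formula is satisfiable, then $H_0$ has a matching of size $k$.

(c) Otherwise, every matching of $H_0$ has size at most $4\varepsilon k$.

*Proof.* Let $N$ be the product of the base in Lemma 4.5 for $t$ labels and the base in Lemma 4.2 for $\Sigma$. The drivers are the $k=mN$ pairs $(h,j)\in[m]\times[N]$.

Take a selector $S$ from Lemma 4.5, with labels $[t]$ and slots $[m]\times[N]$. For each variable $v$, take a selector $S_v$ from Lemma 4.2, with labels $\Sigma$ and slots $[\deg v]\times[N]$. Their ground sets are disjoint and consist of passengers.

In each system, number the constraints, and also number the constraints at each variable. Suppose constraint $h$ of $\Pi_i$ is the $g$-th constraint at $v$ and the $g'$-th at $v'$. For every $j\in[N]$ and every pair $(a,a')$ satisfying this constraint, create the edge
$$\{(h,j)\}\ \cup\ S(i,(h,j))\ \cup\ S_v(a,(g,j))\ \cup\ S_{v'}(a',(g',j)).$$
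It has at most $s+(C_3+2C_1)/\varepsilon\le\lambda$ passengers. Pad it to exactly $\lambda$ with new passengers. This gives (a).

If $\Pi_i$ has a satisfying assignment, take the corresponding edge for each driver. These $k$ edges are disjoint by (S1), which proves (b).

For (c), take any matching. By (S2) for $S$, we can discard $\varepsilon k$ edges so that at most $L_3$ indices $i$ remain. The selectors $S_v$ have $2k$ slots in total. So we can discard $2\varepsilon k$ more edges so that each variable uses a list of at most $L_1$ labels.

In each $\Pi_i$, at most $L_1^2\delta m$ constraints are satisfied by some pair of listed labels. Otherwise, a random choice from the lists would satisfy more than a $\delta$ fraction of the constraints in expectation. Each constraint accounts for at most $N$ edges of the matching. So at most $L_3L_1^2\delta mN=\varepsilon k$ edges remain. ∎

**Theorem 5.1.** Let $\alpha\ge1$ and $\lambda\ge C\alpha$. Unless $\mathrm{coNP}\subseteq\mathrm{NP/poly}$, none of RP, RPC and RPC+ has a protocol with loss $\alpha$ and cost $O(k^{\lambda-C\alpha}\log k)$. Under the same assumption, none has a pruning rule with loss $\alpha$ that keeps $O(k^{\lambda-C\alpha})$ edges. Both claims hold even for profits in $\{1,-k\}$ and target $c=0$.

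*Proof.* We turn $H_0$ into a ridesharing instance. Give all participants the same origin and destination and loose time limits. Then every driver can serve every group of at most $\lambda$ passengers. Give profit $1$ to the edges of $H_0$ and profit $-k$ to all other matches. The instance has polynomial size because $\lambda$ is fixed.

A matching that uses an edge outside $H_0$ has negative profit. So, if $\nu$ is the maximum size of a matching in $H_0$, the optimum of RP is $\nu$. The optima of RPC and RPC+ with $c=0$ are $\lambda\nu$. Since $k/\alpha>4\varepsilon k$, a protocol with loss $\alpha$ distinguishes cases (b) and (c) of Lemma 5.1.

Suppose such a protocol has cost $O(k^b\log k)$. A pruning rule that keeps $O(k^b)$ edges would give one on these instances. Given $t$ formulas of length at most $\sigma$, the platform applies Property 2.3 and groups the resulting systems by shape. There are $\sigma^{O(1)}$ shapes.

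For each shape, the platform sends the shape and $t$ to the solver. The solver replies with the required selectors, which have polynomial size. The platform then builds the instance above and runs the assumed protocol. In this way it learns whether some formula is satisfiable.

The total cost is $\sigma^{O(1)}t^{b/s'}\log t$, where the exponent of $\sigma$ does not depend on $t$. Since $b<s'$, this is $O(t)$ when $t$ is a sufficiently large power of $\sigma$. Property 2.4 gives $\mathrm{coNP}\subseteq\mathrm{NP/poly}$. ∎

For RPC with any target, $O(k^{\lambda+1})$ edges suffice with no loss. Indeed, run Step 3 of Prune on all edges, with the empty set in place of a tight set. Its exchanges keep the number of passengers and never lower the profit. So Theorem 5.1 determines the exponent for RPC up to an additive $O(\alpha)$.

For set packing we obtain both directions of the trade-off.

**Corollary 5.1.** Consider unweighted $d$-Set Packing, parameterized by an upper bound $k$ on the size of a packing.

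(a) For $2<\alpha\le d$, it has an $\alpha$-approximate kernel with $O(k^{d+2-\lceil\alpha\rceil})$ sets.

(b) For $1\le\alpha\le(d-1)/C$, it has no $\alpha$-approximate kernel with $O(k^{d-1-C\alpha})$ sets, unless $\mathrm{coNP}\subseteq\mathrm{NP/poly}$.

Under this assumption, the optimal exponent is therefore $d-\Theta(\alpha)$ for $3\le\alpha\le(d-1)/C$, with absolute implied constants.

*Proof.* Part (a) is Theorem 3.1, since a packing of the pruned family is a packing of the original one.

For (b), a kernel gives a protocol with loss $\alpha$. The platform sends the reduced instance, receives an optimal solution, and lifts it to the original instance. Apply the proof of Theorem 5.1 directly to $H_0$. ∎

## 6 Conclusion

When profits are listed match by match, accepting a loss $\alpha$ in profit lowers the exponent of the number of matches by $\Theta(\alpha)$. This holds for $3\le\alpha\le\lambda/C$, assuming $\mathrm{coNP}\not\subseteq\mathrm{NP/poly}$. In particular, capping the matches per driver and then solving exactly has the same order of worst-case loss as a greedy algorithm.

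Three questions remain open. The first is the constant in the trade-off, and what happens for small capacities. The second is whether Theorem 3.1 extends to RPC with a positive target, if the target is also relaxed by the factor $\alpha$. The third is whether profits given by a fixed fare formula on a road network allow much stronger pruning.
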